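# Gradient-Free Preconditioning: Comparator-Adaptive √T Regret for Convex Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandit convex optimization on possibly unbounded domains, with the loss at the origin known. We give an algorithm whose expected regret against every comparator $\mathring w$ is $\epsilon+\tilde O\big(d^{3/2}\sqrt{\sum_t\ell_t(\mathring w)^2}+d^3\|\mathring w\|\big)$, and never more than $\epsilon+\tilde O(d^{3/2}\|\mathring w\|\sqrt T)$. This answers a question of van der Hoeven, Cutkosky and Luo, who obtained the rate $T^{3/4}$. For linear losses our guarantee is a full-matrix bound, although the learner never sees a gradient. The method is recursive betting. The algorithm is not computationally efficient, so we also give a polynomial-time algorithm that keeps the rate $\|\mathring w\|\sqrt T$ with a larger power of $d$.

## 1. Convex Bandits

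In bandit convex optimization a learner plays points $w_1,\dots,w_T$ in a convex set $\mathcal D\subseteq\mathbb R^d$ against convex losses $\ell_t:\mathcal D\to\mathbb R$. In round $t$ it sees only the number $\ell_t(w_t)$. Its *regret* against $\mathring w\in\mathcal D$ is
$$R_T(\mathring w)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(\mathring w)\big).$$
The horizon $T$ is known, and $\ell_t$ may depend on everything before round $t$. The set $\mathcal D$ is closed, contains $0$ and has nonempty interior. It may be all of $\mathbb R^d$. Beyond convexity we assume only that, for a known norm,
$$|\ell_t(w)|\le\|w\|\qquad\text{for all }w\in\mathcal D. \tag{1}$$
After subtracting $\ell_t(0)$, this covers 1-Lipschitz losses whose value at the origin is known, which is the setting of van der Hoeven et al. (2020). We write $|x|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The notation $\tilde O$ hides logarithms of $d$, $T$ and $\|\mathring w\|/\epsilon$.

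We seek *comparator-adaptive* bounds, which equal a chosen $\epsilon>0$ at the origin and grow only with the size of $\mathring w$. When subgradients $g_t$ of Euclidean norm at most one are observed, one can achieve
$$R_T(\mathring w)\le\epsilon+\tilde O\big(|\mathring w|\sqrt T\big) \tag{2}$$
for all $\mathring w$ at once (McMahan & Orabona, 2014; Orabona & Pál, 2016). By maintaining the matrix $\sum_tg_tg_t^\top$, one can also achieve the *full-matrix* bound (Cutkosky & Orabona, 2018)
$$R_T(\mathring w)\le\epsilon+\tilde O\Big(\sqrt{d\textstyle\sum_t(g_t\cdot\mathring w)^2}+d|\mathring w|\Big). \tag{3}$$

Much less is known under bandit feedback. For Lipschitz convex losses on $\mathbb R^d$, van der Hoeven et al. (2020) proved
$$\mathbb E R_T(\mathring w)\le\tilde O\big(1+|\mathring w|\,d\sqrt T+|\mathring w|\sqrt d\,T^{3/4}\big). \tag{4}$$
They reached $T^{2/3}$ for smooth losses and $\sqrt T$ for linear ones, and posed comparator-adaptive $\sqrt T$ regret for general convex losses as an open problem. The later progress we know of concerns linear losses, where Jacobsen et al. (2026) obtain $\tilde O\big(\epsilon+|\mathring w|\sqrt{d\sum_t|g_t|^2}\big)$.

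On a bounded domain, the rate $\sqrt T$ is known (Bubeck et al., 2017b; Lattimore, 2020; Fokkema et al., 2024). The best bound is $\tilde O(d^{3/2}\sqrt T)$, due to Bakhtiari et al. (2026). These results charge for the range of the losses over the whole domain, even against the origin. One cannot simply run a copy for each radius and aggregate, because only the copy being played receives feedback.

We settle the problem in the stronger form suggested by (3):
$$\mathbb E R_T(\mathring w)\le\epsilon+\tilde O\Big(d^{3/2}\sqrt{V}+d^3\|\mathring w\|\Big),\qquad V=\mathbb E\sum_{t=1}^T\ell_t(\mathring w)^2. \tag{5}$$

Section 2 explains the betting idea. Sections 3–5 develop the algorithm and prove (5). Section 6 gives the polynomial-time variant. Complete proofs are in the appendix.

## 2. Betting Without Gradients

Our starting point is the recursive betting scheme of Cutkosky & Sarlos (2019), which builds on Orabona & Pál (2016) and Cutkosky & Orabona (2018). A bettor with wealth $W$ plays $w_t=Wv_t$, where the vector $v_t$ is the *betting fraction*. It loses the share $y_t=\ell_t(w_t)/W$ of its wealth, so its log-wealth falls by $-\log(1-y_t)$. An *inner optimizer* chooses $v_t$ to minimize this logarithmic loss. We will use
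$$y+\tfrac13y^2\le-\log(1-y)\le y+y^2\qquad(|y|\le1/2). \tag{6}$$
The rest of this section is motivation.

### 2.1 Linear losses

Suppose $\ell_t(w)=g_t\cdot w$. Cutkosky and Sarlos make two observations. First, by the upper bound in (6), a small fixed fraction $c\mathring w$ has total logarithmic loss at most
$$c\sum_tg_t\cdot\mathring w+c^2\sum_t(g_t\cdot\mathring w)^2.$$
The full-matrix quantity thus appears without anyone forming $\sum_tg_tg_t^\top$. Second, if the inner regret is a constant plus a term *linear* in the size of the fraction, then rescaling the comparator by $c$ does not inflate that term.

They use this to save computation. We use it because a bandit learner cannot observe the matrix, while it can observe the logarithmic loss.

The lower bound in (6) also becomes useful. A bandit loss estimate is the observed loss times a weight, so its second-order cost is proportional to $y_t^2$. With a small enough learning rate this cost is at most $y_t^2/6$, and (6) leaves another $y_t^2/6$ to spare. Quadratic corrections play a similar role for experts in Cesa-Bianchi et al. (2007) and Chen et al. (2021).

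### 2.2 Convex losses

For nonlinear losses, actual winnings are the wrong scale for the bets. If $\ell_t(w)=|w-1|-1$, a good learner's winnings grow linearly while the correct play stays at $1$. No fixed fraction of those winnings is a good strategy.

We therefore reinvest only the spare amounts $Wy_t^2/6$, which appear with a negative sign in the regret against *every* comparator. We hold $W$ fixed until they cover the cost of restarting the inner optimizer at wealth $2W$. Paying for restarts with negative regret goes back, in convex bandits, to Hazan & Li (2016) and Bubeck et al. (2017b).

## 3. Recursive Betting for Bandits

We first specify what the inner optimizer must do. Fix an integer $n\ge2$ and put $L=30\log n$. The *inner game* on a convex body $\mathcal K\subset\mathbb R^d$ has $n$ steps. Step $t$ proceeds as follows.

1. InnerOptimizer announces a Gaussian distribution $\rho_t$ on $\mathbb R^d$.
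2. The environment, knowing $\rho_t$ and the past, chooses a convex $f_t:\mathcal K\to[-n,n]$ and a Borel set $G_t\subseteq\mathcal K$. They must satisfy $|f_t|\le1/2$ on $G_t$ and $\rho_t(\mathcal K\setminus G_t)\le e^{-L}$.
3. InnerOptimizer draws $v_t\sim\rho_t$ and is told $-\log(1-y_t)$. Here $y_t=f_t(v_t)$ if $v_t\in G_t$, and $y_t=0$ otherwise.

We say that InnerOptimizer has *overhead* $\Gamma$ if it always ensures $\rho_t(\mathcal K)\ge1-e^{-L}$, and
$$\mathbb E\sum_t-\log(1-y_t)\le\Gamma+\mathbb E\sum_t\Big(b_t+4|y_tb_t|+\tfrac16y_t^2\Big) \tag{7}$$
for every fixed $\mathring v\in\mathcal K$ and all numbers $b_t\in[f_t(\mathring v),n]$ determined before $v_t$ is drawn.

The comparator enters (7) only through terms of degree one in $b_t$. This is our counterpart of the linear inner regret of Cutkosky and Sarlos. An ordinary regret bound for the logarithmic loss would contain $b_t^2$. That would cost $\ell_t(\mathring w)^2/W$ per round, which is far too much while $W$ is small.

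> **Algorithm 1: BanditBettor($\epsilon$)**
>
> Set $W\leftarrow\epsilon/\Gamma$ and $Q\leftarrow0$. Start InnerOptimizer on $\mathcal K_W=\{v:Wv\in\mathcal D,\ \|v\|\le n\}$.
>
> For $t=1,\dots,T$:
> 1. Get $\rho_t$ and $v_t$ from InnerOptimizer.
> 2. Set $r_t=4\sqrt{L\,\mathbb E_{v\sim\rho_t}\|v\|^2}$ and $G_t=\{v\in\mathcal K_W:\|v\|\le\max(1,r_t)/2\}$.
> 3. If $v_t\notin G_t$, play $w_t=0$ and set $y_t=0$.
> 4. If $v_t\in G_t$ and $r_t\le1$, play $w_t=Wv_t$ and set $y_t=\ell_t(w_t)/W$.
> 5. If $v_t\in G_t$ and $r_t>1$, play $w_t=0$ and set $y_t=\|v_t\|/r_t$.
> 6. Send $-\log(1-y_t)$ to InnerOptimizer, and set $Q\leftarrow Q+y_t^2$.
> 7. If $Q\ge24\Gamma$, set $W\leftarrow2W$ and $Q\leftarrow0$, and restart InnerOptimizer on $\mathcal K_W$.

A round with $r_t>1$ is a *penalty round*. In such a round the proposed fractions are too large to bet safely, so the algorithm sits out and charges the inner optimizer for their size.

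**Theorem 1.** *Suppose InnerOptimizer has overhead $\Gamma\ge1$ on every convex body in $\mathbb R^d$, and $n\ge\max(T,\Gamma)$. Then for every $\mathring w\in\mathcal D$, Algorithm 1 satisfies*
$$\mathbb ER_T(\mathring w)\le\epsilon+20\sqrt{\Gamma V\Lambda}+3202\,L\Gamma\|\mathring w\|\Lambda,$$
*where $\Lambda=2\log_2(2+2H/\epsilon)$ and $H=20\sqrt{\Gamma V}+3202\,L\Gamma\|\mathring w\|$.*

This may look too strong. In multi-armed bandits, constant regret against one arm forces linear worst-case regret against another (Lattimore, 2015). The difference is that our learner can scale a bet down and still observe its loss exactly. By (1), small bets are cheap, yet they remain informative. We make no claim for observations corrupted by noise of constant variance.

*Proof sketch (see Appendix B).* Call the rounds between restarts an *epoch*, and let $J$ be the number of epochs. Apply (7) with $\mathring v=\mathring w/W$ and use (6). Apart from terms proportional to $\|\mathring w\|$, an epoch has expected regret at most the expectation of
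$$\Gamma W-\tfrac16W\sum_ty_t^2+4\sum_t|y_t\ell_t(\mathring w)|.$$
Over all epochs, the first two terms total at most $\epsilon(3-2^J)$. The third has expectation $O(\sqrt{\Gamma V\,\mathbb EJ})$ by Cauchy–Schwarz. Each penalty round adds $\Omega(1/L)$ to $Q$ on average, so such rounds are few. If $\mathbb EJ\le\Lambda$, the bound follows. Otherwise the term $-\epsilon2^J$ outweighs the others. ∎

## 4. Gaussian InnerOptimizer

We now construct an inner optimizer with overhead $\tilde O(d^3)$. The inner game is invariant under affine maps, so by John's theorem we may assume $\mathbb B\subseteq\mathcal K\subseteq d\,\mathbb B$. Assume $n\ge\max(d,3)$, and let $\mathcal U$ be a maximal $n^{-4}$-separated subset of $(1-2n^{-2})\mathcal K$. Put
$$m=\lceil dL\rceil,\qquad\sigma=\frac1{4d\sqrt L},\qquad B=60dL,\qquad\eta=\frac1{200mB^2}.$$

The optimizer keeps a score $S_u$ for each $u\in\mathcal U$, which is a scaled estimate of its regret against $u$. For $z\in\mathbb R$, $\mu\in\mathbb R^d$ and an invertible $d\times d$ matrix $A$, define
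$$\xi_u=A(u-\mu),\qquad\omega_u=\sqrt{1+|\xi_u|^2},\qquad s_u=\Big(2+\frac{S_u-z}{\omega_u}\Big)_+,$$
$$F_S(z,\mu,A)=z+\frac1d\Big(\frac{\|A\|_F^2}{2n^8}-\log|\det A|\Big)+\sum_{u\in\mathcal U}\frac{\omega_us_u^{m+1}}{m+1}.$$
The potential is $\Psi(S)=\min F_S$. The factor $1/\omega_u$ acts as a learning rate for $u$. It is small for distant points, whose losses are hard to estimate.

> **Algorithm 2: GaussianOptimizer**
>
> Set $S_u\leftarrow0$ for all $u\in\mathcal U$. In each step:
> 1. Let $(z,\mu,A)$ minimize $F_S$, breaking ties measurably. Set
> $$p_u=s_u^m,\quad\bar u=\sum_up_uu,\quad a_u=d\Big(2-\frac{ms_u}{m+1}\Big)\frac{\xi_u}{\omega_u},\quad c_u=\frac{A(u-\bar u)}\sigma.$$
> 2. Announce the law of $v=\bar u+\sigma A^{-1}Z$, where $Z\sim\mathcal N(0,I)$. Draw $v$ and receive $-\log(1-y)$.
> 3. Set $k_u=1+\sigma a_u\cdot Z$ and $\kappa_u=k_u\big(1+d+Z\cdot(c_u-Z)\big)-\sigma a_u\cdot(c_u-Z)$.
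> 4. Add $\Delta_u=-\eta\log(1-y)\operatorname{clip}(1-\kappa_u,-B\omega_u,B\omega_u)$ to each $S_u$.

In step 4, $\operatorname{clip}(x,a,b)$ is the point of $[a,b]$ nearest to $x$.

Several ingredients are familiar:

- polynomial weights (Cesa-Bianchi & Lugosi, 2003) and expert-dependent learning rates (Bubeck et al., 2017a);
- log-determinant potentials (Zimmert & Lattimore, 2022), whose stationarity condition here is a weighted form of the position of Lewis (1978);
- Gaussian estimates of a lower bound on the loss (Bubeck et al., 2017b; Lattimore & György, 2023).

The worst-case exponent $3/2$ is due to Bakhtiari et al. (2026). We claim no priority for it, or for any ingredient shared with their proof. We give a self-contained construction because we need (7), which a worst-case bound does not supply.

Two lemmas, proved in Appendix A, drive the analysis.

**Lemma 1.** *The minimum of $F_S$ is attained, $\Psi(0)\le4+\log d$, and $\Psi(S)\ge\max_uS_u-4\log n$. At any minimizer,*
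$$\sum_up_u=1,\quad\sum_up_u\omega_u\le2,\quad|a_u|\le2d,\quad\sigma|c_u|\le3\omega_u,\quad\omega_u\le n^6.$$
*Moreover, for every value of $Z$,*
$$\sum_up_uk_u=1,\qquad\sum_up_uk_uu=v-\zeta\quad\text{with}\quad|\zeta|\le\sigma n^{-4}|Z|. \tag{8}$$

**Lemma 2.** *Let $\phi:\mathbb R^d\to\mathbb R$ be Lipschitz, and let $\tau_u=\phi(v)+\nabla\phi(v)\cdot(u-v)$ be the value at $u$ of its tangent plane at $v$. Then $\mathbb E_Z[\phi(v)\kappa_u]=\mathbb E_Z[k_u\tau_u]$.*

Thus one function value estimates a weighted average of tangent planes. The weight $k_u$ favors samples that lie toward $u$. By (8), averaging over $u\sim p$ cancels the gradient terms almost exactly.

**Theorem 2.** *There is an absolute constant $n_0$ such that, for $n\ge\max(d,n_0)$, Algorithm 2 has overhead $\Gamma=L/\eta=O(d^3L^4)$ on every convex body in $\mathbb R^d$.*

*Proof sketch (see Appendix C).* We ignore rare events here. The first-order change in $\Psi$ is $\sum_up_u\Delta_u$, whose mean is negligible by Lemma 2 and (8). Since $\sum_up_u\omega_u\le2$, the second-order change is $O(m\eta^2B^2y^2)$, and our choice of $\eta$ makes it at most $\eta y^2/6$. So every score has expectation at most $L+\eta\,\mathbb E\sum_ty_t^2/6$.

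On the other hand, if $f(u)\le b$, then the tangent to $\phi=-\log(1-f)$ satisfies
$$\tau_u\le-\log(1-y)+\frac{b-y}{1-y}\le\frac b{1-y}\le b+2|yb|.$$
As $0\le k_u\le2$ and $\mathbb Ek_u=1$, the score of $u$ grows in expectation by at least $\eta\big(-\log(1-y)-b-4|yb|\big)$ per step. Comparing the two estimates gives (7). ∎

## 5. Combined Regret Bound

Take $n=Cd^4T$ for a sufficiently large absolute integer $C$. Then $L=O(\log(2dT))$ and $n\ge\max(T,d,n_0,\Gamma)$, so Theorems 1 and 2 both apply.

**Theorem 3.** *Assume (1). For every $\epsilon>0$, Algorithm 1 with Algorithm 2 as its inner optimizer satisfies, for every $\mathring w\in\mathcal D$,*
$$\mathbb ER_T(\mathring w)\le\epsilon+O\Bigg(d^{3/2}L^2\sqrt{\Lambda\,\mathbb E\sum_{t=1}^T\ell_t(\mathring w)^2}+d^3L^5\Lambda\|\mathring w\|\Bigg) \tag{9}$$
*and*
$$\mathbb ER_T(\mathring w)\le\epsilon+O\Big(d^{3/2}L^{5/2}\|\mathring w\|\sqrt{T\Lambda}\Big). \tag{10}$$
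*Here $\Lambda=O\big(\log(2+d^4T\|\mathring w\|/\epsilon)\big)$, and all hidden constants are absolute.*

*Proof.* By (1), $V\le T\|\mathring w\|^2$, so $H=O(d^4T\|\mathring w\|)$ in Theorem 1. This gives (9). If $d^3L^5\Lambda\le T$, then (9) implies (10). Otherwise $T\le\sqrt{d^3L^5\Lambda T}$, and (10) follows from
$$\mathbb ER_T(\mathring w)\le\mathbb ER_T(0)+T\|\mathring w\|\le\epsilon+T\|\mathring w\|.\qquad∎$$

Bound (10) answers the question of van der Hoeven et al. (2020) on both constrained and unconstrained domains. Up to logarithms, it improves on (4) once $T\ge d^4$, and its dependence on $T$ and $\|\mathring w\|$ matches the full-information rate (2).

Bound (9) says more. For linear losses its leading term involves $\sum_t(g_t\cdot\mathring w)^2$, so gradient components orthogonal to $\mathring w$ do not enter it. In the worst case it is a factor $d$ above the bound of Jacobsen et al. (2026), but it can be polylogarithmic in $T$ when theirs grows like $\sqrt T$. For a nonlinear example, take $\ell_t(w)=|x_t\cdot(w-\mathring w)|-|x_t\cdot\mathring w|$ with unobserved i.i.d. $x_t\in\mathbb B$ having second-moment matrix $\Sigma$. Then $V=T\mathring w^\top\Sigma\mathring w$, which is small when $\mathring w$ lies along a small eigenvalue.

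Lowering the power of $d$ in (10) would also lower it for ordinary convex bandits. To see this, let $K\subset\mathbb R^{d-1}$ be a convex body inside the unit ball, with convex losses $h_t:K\to[0,1]$. Put
$$\mathcal D=\{(s,sx):s\in[0,1],\,x\in K\},\qquad\ell_t(s,sx)=s(h_t(x)-1).$$
These losses are convex and satisfy (1) for the Euclidean norm. Since $h_t(x)-1\le\ell_t(s,sx)$, the regret of the points $x_t$ against any $x\in K$ is at most $R_T((1,x))$, and $|(1,x)|\le\sqrt2$.

## 6. A Polynomial-Time Variant

The net $\mathcal U$ has size exponential in $d$. If only the rate $\|\mathring w\|\sqrt T$ is wanted, we can use an existing efficient algorithm instead. We rely on the following result.

**Fact** (Fokkema et al., 2024, Theorem 1). *For a convex body $K\subset\mathbb R^d$ given by a membership oracle, there is a polynomial-time bandit algorithm with the following property. On any fixed sequence of $T$ convex losses $K\to[0,1]$, its regret against the best point is at most $d^{7/2}\sqrt T\operatorname{polylog}(d,T,1/\delta)$ with probability at least $1-\delta$.*

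We run two copies. An *anchor* chooses an ordinary betting fraction. A *challenger* bets on a correction to the anchor's choice, in the spirit of adding iterates (Cutkosky, 2019). The scale doubles when the challenger is far enough ahead.

> **Algorithm 3: AnchorAndChallenger($\epsilon,D$)**
>
> Set $W\leftarrow\epsilon/(4D)$. Start the anchor on $\mathbb B$ and the challenger on $[0,1]\times\mathbb B$. In each round:
> 1. Get $x_t$ from the anchor and $(\lambda_t,v_t)$ from the challenger. Flip a fair coin $I_t\in\{0,1\}$.
> 2. If $I_t=1$, play $w_t=Wx_t$. Report the loss $\ell_t(w_t)/W$ to the anchor and $0$ to the challenger.
> 3. If $I_t=0$, play $w_t=W((1-\lambda_t)x_t+v_t)$. Report $\ell_t(w_t)/W$ to the challenger and $0$ to the anchor.
> 4. Let $P$ and $P'$ be the totals reported to the anchor and the challenger since the last restart. If $P-P'\ge12D$, double $W$ and restart both.

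**Theorem 4.** *Let $\mathcal D=\mathbb R^d$, and let the losses be fixed in advance and satisfy (1) for the Euclidean norm. For $\delta\in(0,1)$ there is a choice $D=d^{7/2}\sqrt T\operatorname{polylog}(d,T,1/\delta)$ for which Algorithm 3 runs in polynomial time and, for each $\mathring w$, with probability at least $1-\delta$,*
$$R_T(\mathring w)\le\epsilon+40D|\mathring w|\log_2\big(2+8D|\mathring w|/\epsilon\big).$$

The proof is in Appendix D.

## 7. Conclusion

Convex bandits admit comparator-adaptive $\sqrt T$ regret, with the same power of $d$ as the best known bound on bounded domains. The horizon can even be replaced by the comparator's own squared losses. Recursive betting makes this possible because its inner loss is observable, and because the curvature of the logarithm pays both for estimation and for raising the stakes. Our polynomial-time algorithm achieves the $\sqrt T$ rate but not the full-matrix bound. Whether (9) can be achieved in polynomial time remains open.

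---

# Appendix

Appendix A contains two auxiliary lemmas and the proofs of Lemmas 1 and 2. Appendices B, C and D prove Theorems 1, 2 and 4.

## A. Technical Lemmas

**Lemma 3.** *Let $v$ be a Gaussian vector, not necessarily centered, with $q^2=\mathbb E\|v\|^2>0$. For $L\ge3$,*
$$\Pr\big(\|v\|>2q\sqrt L\big)\le e^{-L}\qquad\text{and}\qquad\mathbb E\|v\|^4\le64q^4.$$

*Proof.* Write $v$ as an affine image of a standard Gaussian $Z$. The map $Z\mapsto\|v\|$ is Lipschitz with constant $\sup_{\|g\|_\star\le1}\operatorname{Var}(g\cdot v)^{1/2}\le q$, and its mean is at most $q$. Gaussian concentration gives $\Pr(\|v\|>q+x)\le e^{-x^2/(2q^2)}$.

The first claim follows since $1+\sqrt{2L}\le2\sqrt L$. Integrating the tail gives $\mathbb E(\|v\|-q)_+^4\le8q^4$. Hence $\mathbb E\|v\|^4\le(1+8^{1/4})^4q^4\le64q^4$. ∎

**Lemma 4.** *In the setting of Section 4, let $\mathcal K'=(1-n^{-2})\mathcal K$.*

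1. *The net has at most $n^{6d}$ points.*
2. *Every convex $f:\mathcal K\to[-n,n]$ agrees on $\mathcal K'$ with a convex $2n^3$-Lipschitz function $\bar f:\mathbb R^d\to\mathbb R$.*
3. *For each $\mathring v\in\mathcal K$ there is $u\in\mathcal U$ such that $f(u)\le f(\mathring v)+6/n$ for all such $f$.*

*Proof.* Comparing volumes bounds the size of the net by $(1+2dn^4)^d\le n^{6d}$.

If $x\in\mathcal K'$, then $x+n^{-2}\mathbb B\subseteq\mathcal K$. So every subgradient of $f$ at $x$ has length at most $2n^3$. Let $\bar f$ be the supremum of the supporting affine functions at points of $\mathcal K'$.

Finally, convexity gives $f((1-2n^{-2})\mathring v)\le f(\mathring v)+4/n$. Moving to a net point within distance $n^{-4}$ adds at most $2/n$. ∎

### A.1 Proof of Lemma 1

Let $h(A)=\frac1d\big(\|A\|_F^2/(2n^8)-\log|\det A|\big)$. This is the average of $x^2/(2n^8)-\log x$ over the singular values $x$ of $A$. Hence $h\ge-4\log n$, and the sublevel sets of $h$ are compact sets of invertible matrices.

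Since $s^{m+1}/(m+1)\ge s-1$ for $s\ge0$, the term of $F_S$ indexed by $u$ is at least $\omega_u+S_u-z$. The other terms of the sum are nonnegative, so
$$F_S\ge S_u+\omega_u+h(A)\qquad\text{for every }u.$$
This proves the lower bound on $\Psi$. It also confines $A$ and $\mu$ to a compact set on any sublevel set of $F_S$. On that set $z$ is bounded above because $F_S\ge z+h(A)$. It is bounded below because the sum grows superlinearly as $z\to-\infty$. So the minimum is attained.

For $S=0$, take $z=3$, $\mu=0$ and $A=I/d$. Then $\omega_u\le\sqrt2$ and $s_u=0$ for all $u$, which gives $\Psi(0)\le4+\log d$.

The function $F_S$ is continuously differentiable. Stationarity in $z$ gives $\sum_up_u=1$, and hence $s_u\le1$. The derivative of the $u$th term with respect to $\omega_u$ is $p_u\theta_u$, where
$$\theta_u=2-\frac{ms_u}{m+1}\in[1,2].$$
Thus $a_u=d\theta_u\xi_u/\omega_u$ has length at most $2d$. Stationarity in $\mu$, and along $A\mapsto(I+tX)A$ for every matrix $X$, gives
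$$\sum_up_ua_u=0,\qquad\sum_up_u\xi_ua_u^\top=I-n^{-8}AA^\top. \tag{11}$$

The left side of the second identity is positive semidefinite, so $\|A\|_{\rm op}\le n^4$. Taking traces gives $\sum_up_u|\xi_u|^2/\omega_u\le1$. Since $\omega_u\le1+|\xi_u|^2/\omega_u$, we obtain $\sum_up_u\omega_u\le2$.

It follows that $\bar\xi=\sum_up_u\xi_u$ has length at most $2$. Therefore
$$\sigma|c_u|=|\xi_u-\bar\xi|\le3\omega_u,\qquad\omega_u\le1+|\bar\xi|+|A(u-\bar u)|\le3+2dn^4\le n^6.$$

Finally, (11) gives $\sum_up_uk_u=1$ and $\sum_up_uua_u^\top=A^{-1}-n^{-8}A^\top$. Hence
$$\sum_up_uk_uu=\bar u+\sigma A^{-1}Z-\sigma n^{-8}A^\top Z.$$
This is (8) with $\zeta=\sigma n^{-8}A^\top Z$. ∎

### A.2 Proof of Lemma 2

Put $\Phi(Z)=\phi(\bar u+\sigma A^{-1}Z)$ and $X(Z)=k_u(c_u-Z)$. Since $u-v=\sigma A^{-1}(c_u-Z)$, almost everywhere we have
$$k_u\nabla\phi(v)\cdot(u-v)=\nabla\Phi\cdot X.$$
The function $\Phi$ is Lipschitz and $X$ is polynomial. Gaussian integration by parts therefore gives
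$$\mathbb E[\nabla\Phi\cdot X]=\mathbb E\big[\Phi\,(Z\cdot X-\operatorname{div}X)\big].$$
Here $\operatorname{div}X=\sigma a_u\cdot(c_u-Z)-dk_u$, so $k_u+Z\cdot X-\operatorname{div}X=\kappa_u$. Adding $\mathbb E[k_u\Phi]$ to both sides proves the lemma. ∎

## B. Proof of Theorem 1

Let $J$ be one plus the number of doublings. Epoch $j\le J$ has wealth $W_j=2^{j-1}\epsilon/\Gamma$, and the last epoch may be empty. Since $|y_t|\le1/2$, each epoch has $\sum y_t^2\le25\Gamma$. Each epoch before the last has $\sum y_t^2\ge24\Gamma$. Write $\bar J=\mathbb EJ$.

**Each epoch is an inner game.** Condition on the history at the start of an epoch with wealth $W$. Define
$$\big(f_t(v),\beta_t\big)=\begin{cases}\big(\ell_t(Wv)/W,\ \ell_t(\mathring w)\big)&\text{if }r_t\le1,\\ \big(\|v\|/r_t,\ \|\mathring w\|\big)&\text{if }r_t>1.\end{cases}$$
In both cases $f_t$ is convex and $|f_t(v)|\le\|v\|/\max(1,r_t)$. So $|f_t|\le n$ on $\mathcal K_W$ and $|f_t|\le1/2$ on $G_t$. Lemma 3 gives $\rho_t(\mathcal K_W\setminus G_t)\le e^{-L}$.

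Whether round $t$ belongs to the epoch is determined before $v_t$ is drawn. We may therefore extend the epoch to $n$ steps with $f_t=0$, $G_t=\mathcal K_W$ and $\beta_t=0$.

**The regret of one epoch.** Let $\lambda=\min(1,nW/\|\mathring w\|)$, with $\lambda=1$ if $\mathring w=0$. Put $\mathring v=\lambda\mathring w/W\in\mathcal K_W$ and $b_t=\lambda\beta_t/W$. Convexity and $\ell_t(0)=0$ give $f_t(\mathring v)\le b_t\le n$. By (7) and (6),
$$-\mathbb E\sum_t\big(\beta_t+4|y_t\beta_t|\big)\le\frac{WY}\lambda,\qquad\text{where }Y=\Gamma-\mathbb E\sum_t\big(y_t+\tfrac16y_t^2\big)\le2n.$$
If $\lambda<1$, then $WY(1/\lambda-1)\le2nW/\lambda=2\|\mathring w\|$. So in every case $WY/\lambda\le WY+2\|\mathring w\|$. Rearranging,
$$\mathbb E\sum_t(Wy_t-\beta_t)\le\Gamma W+2\|\mathring w\|+\mathbb E\sum_t\Big(4|y_t\beta_t|-\tfrac16Wy_t^2\Big). \tag{12}$$

When $r_t\le1$, the regret in round $t$ is exactly $Wy_t-\beta_t$. In a penalty round it is
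$$-\ell_t(\mathring w)\le\|\mathring w\|\le(Wy_t-\beta_t)+2\|\mathring w\|,$$
and in such a round $4|y_t\beta_t|\le2\|\mathring w\|$.

**Summing over epochs.** On every sample path, the terms on the right of (12) that contain $W$ total at most
$$\sum_{j\le J}\Gamma W_j-\sum_{j<J}4\Gamma W_j=\epsilon(3-2^J).$$
Let $N$ be the number of penalty rounds. Multiply (12) by the indicator that epoch $j$ is reached, take expectations, and sum over $j$. This gives
$$\mathbb ER_T(\mathring w)\le\epsilon(3-\mathbb E2^J)+2\|\mathring w\|\bar J+4\,\mathbb E\sum_{t=1}^T|y_t\ell_t(\mathring w)|+4\|\mathring w\|\,\mathbb EN.$$
By Cauchy–Schwarz, the third term is at most $4\sqrt{25\Gamma\bar JV}$.

**Counting penalty rounds.** Condition on the past in a penalty round, and let $X=\|v_t\|/r_t$. Then $\mathbb EX^2=1/(16L)$, and Lemma 3 gives $\mathbb EX^4\le64(\mathbb EX^2)^2$. Also $\Pr(v_t\notin G_t)\le2e^{-L}\le1/256$. By Cauchy–Schwarz,
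$$\mathbb E\big[X^2\mathbf 1\{v_t\notin G_t\}\big]\le\tfrac12\mathbb EX^2.$$
So $y_t^2$ has conditional mean at least $1/(32L)$. It follows that $\mathbb EN\le32L\,\mathbb E\sum_ty_t^2\le800L\Gamma\bar J$.

Using Jensen's inequality for $2^J$, we arrive at
$$\mathbb ER_T(\mathring w)\le\epsilon(3-2^{\bar J})+20\sqrt{\Gamma V\bar J}+3202\,L\Gamma\|\mathring w\|\bar J. \tag{13}$$

**Case 1: $\bar J\le\Lambda$.** Since $\bar J\ge1$, the first term of (13) is at most $\epsilon$, and the theorem follows.

**Case 2: $\bar J>\Lambda$.** Now $2^{\bar J/2}>2+2H/\epsilon$. Multiply by $2^{\bar J/2}$, which is at least $\max(2,\bar J/2)$, to get $2^{\bar J}\ge4+H\bar J/\epsilon$. The last two terms of (13) total at most $H\bar J$. Hence the expected regret is negative. ∎

## C. Proof of Theorem 2

In Steps 1–5 we fix one step of the inner game, condition on everything before $Z$ is drawn, and omit the time index. We take $n$ larger than a suitable absolute constant. Recall that $d\le n$ and $e^{-L}=n^{-30}$.

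**Step 1: the sample lies in $\mathcal K'$.** Each $k_u-1$ is a centered Gaussian with standard deviation at most $2d\sigma=1/(2\sqrt L)$. Write $k_u^\pm$ for the positive and negative parts of $k_u$. The Gaussian tail bound gives
$$\Pr(|k_u-1|>1)\le2e^{-2L},\qquad\mathbb Ek_u^-\le e^{-2L},\qquad\Pr(|Z|^2>4dL)\le2de^{-2L},$$
where the last estimate is a union bound over coordinates.

Let $\nu=\sum_up_uk_u^-$ and $v_0=\sum_up_uk_u^+u/(1+\nu)$. By (8), the point $v_0$ is a convex combination of net points, and
$$|v-v_0|\le2d\nu+\sigma n^{-4}|Z|.$$
If $\nu\le1/(4dn^2)$ and $|Z|^2\le4dL$, this distance is at most $n^{-2}$, so $v\in\mathcal K'$. By Markov's inequality,
$$\Pr(v\notin\mathcal K')\le(4dn^2+2d)e^{-2L}\le e^{-L}.$$
In particular $\rho(\mathcal K)\ge1-e^{-L}$, as required.

**Step 2: clipping is rare.** Let $E_u$ be the event that
$$v\in G\cap\mathcal K',\qquad|k_u-1|\le1,\qquad|Z|^2\le4dL,\qquad|Z\cdot c_u|\le2\sqrt L\,|c_u|.$$
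Then $\Pr(E_u^c)\le2e^{-L}+(4+2d)e^{-2L}\le3n^{-30}$.

On $E_u$, Lemma 1 gives $|Z\cdot c_u|\le24dL\omega_u$ and $\sigma|a_u\cdot c_u|\le6d\omega_u$. Therefore
$$|1-\kappa_u|\le1+2(4dL+24dL\omega_u)+6d\omega_u+1\le B\omega_u.$$
So the update of $S_u$ is not clipped on $E_u$.

**Step 3: the bias is small.** Let $\psi(x)=-\log(1-x)$ on $[-1/2,1/2]$, extended by its tangent lines outside this interval. Then $\psi$ is convex, increasing and 2-Lipschitz. It satisfies $\psi(0)=0$ and $|\psi'(x)-1|\le2|x|$ for all $x$.

Put $\phi=\psi\circ\bar f$, with $\bar f$ from Lemma 4. This function is $4n^3$-Lipschitz. Define $\tau_u$ from $\phi$ as in Lemma 2. On $E_u$ we have
$$\bar f(v)=y,\qquad\phi(v)=\psi(y),\qquad\Delta_u/\eta=\phi(v)(1-\kappa_u).$$

Outside $E_u$, crude moment bounds suffice.

- By (8), $|v|\le d\sum_up_u|k_u|+|\zeta|$, which has $L^4$ norm $O(n)$.
- Consequently $\phi(v)$ and $\tau_u$ have $L^4$ norm $O(n^4)$.
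- The $L^8$ norms of $k_u$, $|Z|^2$ and $Z\cdot c_u$ are $O(1)$, $O(d)$ and $O(d\sqrt L\,\omega_u)$. Hence $1-\kappa_u$ has $L^4$ norm $O(Ln^7)$.
- We always have $|\Delta_u|/\eta\le B\omega_u=O(Ln^7)$.

Thus, for any number $b'$ with $|b'|\le2n$, each of the variables
$$\Delta_u/\eta-\phi(v)(1-\kappa_u),\qquad\phi(v)-\psi(y),\qquad k_u(\tau_u-b')$$
has $L^2$ norm $O(Ln^{11})$. If $X$ is any one of them, Cauchy–Schwarz gives
$$\mathbb E\big[|X|\mathbf 1_{E_u^c}\big]=O(Ln^{11}n^{-15})\le1/n. \tag{14}$$
The first two vanish on $E_u$. Together with Lemma 2, this yields
$$\big|\mathbb E\Delta_u/\eta-\mathbb E[\phi(v)-k_u\tau_u]\big|\le1/n,\qquad\big|\mathbb E\phi(v)-\mathbb E\psi(y)\big|\le1/n. \tag{15}$$

**Step 4: the potential grows slowly.** By (8), $\phi(v)-\sum_up_uk_u\tau_u=\nabla\phi(v)\cdot\zeta$. Its expectation is at most $4n^3\sigma n^{-4}\sqrt d\le1/n$. So (15) gives
$$\mathbb E\sum_up_u\Delta_u\le2\eta/n.$$

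We bound $\Psi(S+\Delta)$ by evaluating $F_{S+\Delta}$ at the current minimizer. We have $|\Delta_u|/\omega_u\le2\eta B|y|\le1/(2m)$. Taylor's theorem for $x\mapsto x_+^{m+1}/(m+1)$ gives
$$\Psi(S+\Delta)\le\Psi(S)+\sum_up_u\Delta_u+\frac m2(2\eta By)^2\sum_u\omega_u\Big(s_u+\frac1{2m}\Big)^{m-1}.$$
Treating $s_u\ge1/2$ and $s_u<1/2$ separately shows that
$$\Big(s_u+\frac1{2m}\Big)^{m-1}\le2e\,(p_u+2^{-m}).$$
By Lemmas 1 and 4, $\sum_up_u\omega_u\le2$ and $2^{-m}\sum_u\omega_u\le2^{-m}n^{6d+6}\le1$. The second-order term is therefore at most $12e\,m\eta^2B^2y^2\le\eta y^2/6$. Hence
$$\mathbb E\Psi(S+\Delta)\le\Psi(S)+\eta\Big(\frac2n+\frac16\mathbb Ey^2\Big). \tag{16}$$

**Step 5: the comparator's score.** Let $u$ be the net point that Lemma 4 assigns to $\mathring v$. It is the same in every step. Put $b'=b+6/n$, so that $\bar f(u)\le b'$.

Write $x=\bar f(v)$. Convexity of $\bar f$ gives $\nabla\bar f(v)\cdot(u-v)\le b'-x$ almost surely. Convexity of $\psi$ gives $\psi(x)-x\psi'(x)\le\psi(0)=0$. Since $\psi'>0$,
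$$\tau_u\le\psi(x)+\psi'(x)(b'-x)\le\psi'(x)b'\le b'+2|xb'|.$$
On $E_u$ we have $x=y$ and $0\le k_u\le2$, so
$$k_u(\tau_u-b')\le4|yb'|\le4|yb|+12/n.$$
Using $\mathbb Ek_u=1$ and (14), we get $\mathbb E[k_u\tau_u]\le b+4\,\mathbb E|yb|+19/n$. Then (15) gives
$$\mathbb E\Delta_u/\eta\ge\mathbb E\big[\psi(y)-b-4|yb|\big]-21/n. \tag{17}$$

**Step 6: summing.** Let $S$ be the final score vector. Sum (17) and (16) over the $n$ steps, and use both bounds on $\Psi$ from Lemma 1:
$$\mathbb E\sum_t\big(\psi(y_t)-b_t-4|y_tb_t|\big)\le\frac{\mathbb ES_u}\eta+21\le\frac{4+5\log n}\eta+23+\frac16\mathbb E\sum_ty_t^2.$$
The first two terms on the right total at most $L/\eta=\Gamma$. Since $\psi(y_t)=-\log(1-y_t)$, this is (7). ∎

## D. Proof of Theorem 4

**Choice of $D$.** Consider the algorithm of Fokkema et al. on $\mathbb B$ or on $[0,1]\times\mathbb B$, rescaled for losses in $[-2,2]$. Choose $D\ge\sqrt{2T\log(8T/\delta)}\ge2$ so that, on any fixed loss sequence, its regret on *every prefix* is at most $D$ with probability at least $1-\delta/(4T)$. A value of the stated order exists: apply the Fact to each of the $T$ sequences obtained by replacing the losses after some round with zero, and take a union bound.

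**The good event.** Fix $\mathring w$ and condition on the start of an epoch with scale $W$. Imagine both copies running until round $T$ without restarting.

The anchor faces the losses $x\mapsto I_t\ell_t(Wx)/W$. These form a fixed sequence once we condition on the coins. The challenger faces the convex losses
$$(\lambda,v)\mapsto(1-I_t)\,\ell_t\big(W((1-\lambda)x_t+v)\big)/W\in[-2,2].$$
These form a fixed sequence once we condition on the coins and on the anchor's randomness. So the prefix guarantee applies to both copies.

Let $\lambda=\min(1,W/|\mathring w|)$, with $\lambda=1$ if $\mathring w=0$. The sums
$$\sum_t(1-2I_t)\frac{\ell_t(Wx_t)}W\qquad\text{and}\qquad\sum_t\Big(I_t-\frac12\Big)\frac{\lambda\ell_t(\mathring w)}W$$
are martingales with increments bounded by one. By the maximal Azuma–Hoeffding inequality, each stays in $[-D,D]$ with probability at least $1-\delta/(4T)$.

There are at most $T$ nonempty epochs. With probability at least $1-\delta$, all four estimates hold in all of them. We work on this event.

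**One epoch.** Let $U=\sum_t\ell_t(\mathring w)/W$, summed over the epoch. The regret in the epoch is $W(P+P'-U)$. Compare the challenger with the point $(\lambda,\lambda\mathring w/W)$. Convexity and the two martingale bounds give
$$P'\le(1-\lambda)(P+D)+\lambda U/2+2D. \tag{18}$$

**Case 1: $W<|\mathring w|$.** By (18), $\lambda(P-U/2)\le P-P'+3D$. The restart rule ensures $P-P'\le12D+2\le13D$. Hence
$$P+P'-U=2(P-U/2)-(P-P')\le\Big(\frac2\lambda-1\Big)(P-P')+\frac{6D}\lambda\le\frac{32D}\lambda.$$
The epoch therefore has regret at most $32D|\mathring w|$. There are at most $\log_2(2+8D|\mathring w|/\epsilon)$ such epochs.

**Case 2: $W\ge|\mathring w|$.** Now $\lambda=1$, and (18) gives $P'\le U/2+2D$. Comparing the anchor with $\mathring w/W$ gives $P\le U/2+2D$. So the epoch has regret at most $4DW$. If it ends in a restart, its regret is
$$W\big(2(P-U/2)-(P-P')\big)\le-8DW,$$
which cancels the bound $4D\cdot2W$ for the next epoch.

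All epochs in this case therefore contribute at most $4DW_*$ in total, where $W_*$ is the scale of the first of them. Since $W_*\le\max(\epsilon/(4D),2|\mathring w|)$, this is at most $\epsilon+8D|\mathring w|$.

Adding the two cases proves the regret bound. Each round uses one step of each copy, at most one restart, and $O(d)$ further arithmetic operations, so the running time is polynomial. ∎
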